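\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bbs}{\mathbb S}
\newcommand{\G}{\mathbb G}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\cid}{\stackrel{d}{\to}}
\newcommand{\cip}{\stackrel{p}{\to}}
\newcommand{\ciw}{\stackrel{w}{\to}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{Var}}

\title{Conditional Distance Covariance for Heavy-Tailed Data:\\ Limit Laws and Exact Threshold Conditions for Every Tail Index}
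\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The radial and angular parts of a regularly varying random vector become independent above a high threshold. Wan and Davis proposed to choose this threshold through the distance covariance of the exceedances. They found the limit law of this statistic under a sufficient condition on the threshold. For the standard weight with exponent $\kappa$, their theorem requires a tail index $\alpha>\max(1,\kappa)$. In this paper, we find the limit law for every $\alpha>0$ and $\kappa\in(0,2)$, together with a necessary and sufficient condition on the threshold. The limit is a Gaussian quadratic form for $\alpha>\kappa$, a normal law for $\alpha=\kappa$, and the squared norm of a Poisson series for $\alpha<\kappa$. For $\alpha<\kappa/2$ the condition on the threshold disappears, so the statistic cannot tell one intermediate threshold from another. The results for $\alpha\ne\kappa$ extend to mixing time series. We also show that one resampling scheme calibrates the statistic in all three regimes, and we determine exactly when the subsampled mean $p$-value tends to $1/2$.

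\medskip\noindent\emph{Keywords:} distance covariance; heavy-tailed data; multivariate regular variation; threshold selection.
\end{abstract}

\section{Introduction}

Inference on the joint extremes of a heavy-tailed vector $\mathbf X\in\R^d$ usually rests on its polar decomposition $(R,\Theta)=(\|\mathbf X\|,\mathbf X/\|\mathbf X\|)$. Multivariate regular variation with index $\alpha>0$ asks for two things:
\begin{enumerate}
\item[(a)] the function $L(r)=r^\alpha\,\P(R>r)$ is slowly varying;
\item[(b)] the law of $\Theta$ given $R>r$ has a weak limit $S$ as $r\to\infty$.
\end{enumerate}
To estimate $S$, one needs a threshold above which $\Theta$ has essentially stopped depending on $R$.

Wan and Davis (2019) measured the remaining dependence by the distance covariance $T_n$ of the exceedances. Their Theorem 4.1 shows that $T_n$, multiplied by the number of exceedances, converges to the squared norm of a Gaussian process if a bias condition holds. For the usual weight, which corresponds to the distance $|x-y|^\kappa$, the theorem needs $\alpha>\max(1,\kappa)$. For heavier tails they pass to $\log R$, which changes the statistic. Einmahl, Yang and Zhou (2021) used radial--angular independence to test the regular variation model. Yang (2026) proved permutation validity and local power for the distance covariance between log-exceedances and covariates, under a second-order expansion. For ordinary samples, the null limit theory of Sz\'ekely, Rizzo and Bakirov (2007), Lyons (2013), Davis et al.\ (2018) and Dehling et al.\ (2020) assumes at least a finite moment of order $\kappa$. Janson (2021) studied the definition of the population quantity when this moment is infinite. To our knowledge, no limit law for $T_n$ has been obtained for $\alpha\le\kappa$. This range contains the default weight $\kappa=1$ applied to data with standard Fr\'echet or Pareto margins.

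In this paper, we determine the limit of $T_n$ for all $\alpha$ and $\kappa$, and identify exactly the thresholds for which it is attained. We assume only (a), (b) and, where needed, that $S$ is not a point mass. For $\alpha>\kappa$, the bias condition of Wan and Davis turns out to be necessary. For $\alpha\le\kappa$, the normalization, the limit and the condition all change. A second transition occurs at $\alpha=\kappa/2$, below which every intermediate threshold gives the same limit.

The three types of limit have a classical counterpart for weighted $L_p$-norms of the uniform empirical process; see Cs\"org\H{o} and Horv\'ath (1988, 1993). Poisson series limits go back to LePage, Woodroofe and Zinn (1981) and, for $U$-statistics, to Dabrowski et al.\ (2002). The additional difficulty here is that $R$ and $\Theta$ need not be independent above any threshold. Their dependence accumulates over a growing number of scales, and regular variation gives no rate for it.

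Sections \ref{sec:mrv} and \ref{sec:dcov} fix the notation. The limit theorems are stated in Section \ref{sec:theory} and applied to $p$-values in Section \ref{sec:method}. A discussion follows, and the proofs are in the appendices.

\section{Multivariate regular variation and problem set-up}\label{sec:mrv}

Write $\bar F(x)=\P(R>x)$ and $\nu_\alpha(x,\infty)=x^{-\alpha}$, and let $\bbs$ be the unit sphere of the chosen norm. Conditions (a) and (b) say that, for every $\varepsilon>0$,
\begin{equation}\label{eq:mrv}
\frac{\P\big((R/x,\Theta)\in\cdot\,\big)}{\bar F(x)}\ciw\nu_\alpha\times S\quad\text{on }(\varepsilon,\infty)\times\bbs,\qquad x\to\infty;
\end{equation}
see Resnick (2007). For a threshold $r$, let $P_r$ be the law of $(Y,\Theta):=(R/r,\Theta)$ given $R>r$. Its expectation is denoted by $\E_r$, and $G(y)=\bar F(ry)/\bar F(r)$, $y\ge1$, is the tail of $Y$.

Throughout, the thresholds satisfy
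\[
r_n\to\infty,\qquad k_n:=np_n\to\infty,\qquad\text{where } p_n:=\bar F(r_n).
\]
Let $N_n$ be the number of exceedances of $r_n$ among $n$ observations. With $b(t)$ the $(1-1/t)$-quantile of $R$, set
\[
a_n=b(k_n/p_n)/r_n .
\]
Then $k_nG(a_n)\to1$ for $r=r_n$, so $a_n$ is the order of the largest observed $Y$.

We use two standard facts (Bingham, Goldie and Teugels, 1987, Sections 1.5 and 1.6). Here and below, $c$ is a constant that may change between occurrences. By Karamata's theorem, for large $r$ and all $y\ge1$,
\begin{equation}\label{eq:kar}
\E_r[Y^q;Y\le y]\le cy^qG(y)\quad(q>\alpha),\qquad \E_r[Y^q;Y>y]\le cy^qG(y)\quad(0\le q<\alpha).
\end{equation}
By Potter's bounds, for each $\varepsilon>0$, all large $x$ and all $y\ge1$,
\begin{equation}\label{eq:pot}
\tfrac12y^{-\alpha-\varepsilon}\le \bar F(xy)/\bar F(x)\le2y^{-\alpha+\varepsilon}.
\end{equation}
In particular, $a_n\to\infty$ and $\log a_n\sim\alpha^{-1}\log k_n$. Also, $Y^q$ is uniformly integrable as $r\to\infty$ whenever $q<\alpha$.

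\section{Distance covariance}\label{sec:dcov}

For a weight measure $\mu$ on $\R\times\R^d$, the distance covariance of a pair $(Y,\Theta)$ is
\[
T(Y,\Theta;\mu)=\int\big|\E e^{isY+it^T\Theta}-\E e^{isY}\,\E e^{it^T\Theta}\big|^2\mu(ds,dt).
\]
The standard weight of Sz\'ekely, Rizzo and Bakirov (2007), with exponent $\kappa\in(0,2)$, is $\mu^{(\kappa)}=\mu_1\times\mu_2$. Its factors have densities proportional to $|s|^{-1-\kappa}$ and $|t|^{-d-\kappa}$, normalized so that $\int(1-\cos u^Tx)\,\mu_j(du)=|x|^\kappa$. Here $|\cdot|$ is the Euclidean norm.

We use the Hilbert space form of this quantity (Lyons, 2013; Sejdinovic et al., 2013). Let $H_j$ be the real Hilbert space of those $f\in L^2(\mu_j)$ with $f(-u)=\overline{f(u)}$. Define $\psi(x)\in H_1$ and $\chi(\theta)\in H_2$ by
\[
\psi(x)(s)=e^{isx}-1,\qquad\chi(\theta)(t)=e^{it^T\theta}-1 .
\]
Then $\|\chi(\theta)-\chi(\theta')\|^2=2|\theta-\theta'|^\kappa$ and
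\[
K(x,y):=\ip{\psi(x)}{\psi(y)}=x^\kappa+y^\kappa-|x-y|^\kappa,\qquad x,y\ge0.
\]
For $x\le y$, the difference $y^\kappa-(y-x)^\kappa$ is at most $x^\kappa$ if $\kappa\le1$, and at most $\kappa xy^{\kappa-1}$ if $\kappa>1$. Hence, with $\eta=\min(\kappa/2,1-\kappa/2)$,
\begin{equation}\label{eq:K}
x^\kappa\le K(x,y)\le3(xy)^{\kappa/2}(x/y)^\eta,\qquad0<x\le y.
\end{equation}
If $\Theta\in\bbs$ and $\E Y^{\kappa/2}<\infty$, then
\begin{equation}\label{eq:hilb}
T(Y,\Theta;\mu^{(\kappa)})=\big\|\E\big[\psi(Y)\otimes(\chi(\Theta)-\E\chi(\Theta))\big]\big\|^2,
\end{equation}
where the norm is that of $H=H_1\otimes H_2$. Multiplying $Y$ by $a>0$ multiplies \eqref{eq:hilb} by $a^\kappa$.

Finally, let $\vartheta_1,\vartheta_2,\ldots$ be iid with law $S$, and put
\[
\chi_S=\E\chi(\vartheta_1),\qquad V_S=\E\ip{\chi(\vartheta_1)-\chi_S}{\chi(\vartheta_2)-\chi_S}^2,\qquad I_\kappa=\kappa^2\int_0^\infty \frac{K(1,x)^2}{x^{\kappa+1}}\,dx .
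\]
The constant $I_\kappa$ is finite by \eqref{eq:K}, and $I_1=8$. The number $V_S$ is the distance variance of $S$. It is positive when $S$ is \emph{non-degenerate}, that is, not a point mass.

\section{Theoretical results}\label{sec:theory}

Let $D_n(s,t)$ be the joint characteristic function of $P_{r_n}$ minus the product of its marginal characteristic functions. Let $C_n(s,t)$ be the same difference for the empirical law of the pairs $(R_j/r_n,\Theta_j)$ with $R_j>r_n$. The statistic of Wan and Davis and its population value are
\[
T_n=\int|C_n|^2\,d\mu,\qquad\Delta_n=\int|D_n|^2\,d\mu .
\]
If $\mu=\mu^{(\kappa)}$ and $\alpha\le\kappa/2$, the second integral can be infinite. In that case only, we define $\Delta_n=T(Y\wedge a_n,\Theta;\mu^{(\kappa)})$ under $P_{r_n}$.

For the weight $\mu^{(\kappa)}$, define a scale $v_n$ and a relative bias $B_n$ by
\begin{equation}\label{eq:vB}
v_n=\begin{cases}1,&\alpha>\kappa,\\[2pt]
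\Big(\displaystyle\int_1^{a_n}\frac{L(r_ny)^2}{L(r_n)^2}\,\frac{dy}y\Big)^{1/2},&\alpha=\kappa,\\[8pt]
a_n^\kappa/k_n,&\alpha<\kappa,\end{cases}
\qquad\qquad B_n=\frac{k_n\Delta_n}{v_n}.
\end{equation}
For $\alpha=\kappa$ we also need a centering, which involves only the two marginals of $P_{r_n}$. With $\Theta'$ an independent copy of $\Theta$, it is
\[
\tau_n=2\,\E_{r_n}(Y\wedge a_n)^\kappa\;\E_{r_n}|\Theta-\Theta'|^\kappa .
\]
For $\alpha<\kappa$, let $\Gamma=(\Gamma_i)$ be the points of a unit rate Poisson process on $(0,\infty)$, independent of $(\vartheta_i)$, and set
\begin{equation}\label{eq:Z}
Z=\sum_{i=1}^\infty\psi(\Gamma_i^{-1/\alpha})\otimes(\chi(\vartheta_i)-\chi_S).
\end{equation}
Given $\Gamma$, the terms are independent and centered, and $\sum\Gamma_i^{-\kappa/\alpha}<\infty$. So the series converges a.s.\ in $H$.

\begin{theorem}\label{thm:1}
Let $\mathbf X_1,\ldots,\mathbf X_n$ be iid and multivariate regularly varying with index $\alpha>0$.
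\begin{enumerate}
\item Suppose that, for some $\beta\in(0,2]$ with $\beta<\alpha$,
\begin{equation}\label{eq:weight}
\int(1\wedge|s|^\beta)(1\wedge|t|^2)\,\mu(ds,dt)<\infty .
\end{equation}
For $\mu=\mu^{(\kappa)}$ this means $\alpha>\kappa$. Then $T_n\cip0$ and $\sqrt{N_n}(C_n-D_n)\cid Q$ in $L^2(\mu)$. Here $Q$ is centered Gaussian, with the covariance of $(e^{isY}-\E e^{isY})(e^{it^T\Theta}-\E e^{it^T\Theta})$ under $\nu_\alpha\times S$ on $[1,\infty)\times\bbs$. Moreover,
\[
N_nT_n\cid\|Q\|^2\quad\text{if and only if}\quad k_n\Delta_n\to0 .
\]
\item Let $\mu=\mu^{(\kappa)}$ and $\alpha=\kappa$, and let $S$ be non-degenerate. Then
\[
\frac{N_nT_n-\tau_n}{v_n}\cid \mathcal N(0,2I_\kappa V_S)\quad\text{if and only if}\quad B_n\to0 .
\]
\item Let $\mu=\mu^{(\kappa)}$ and $\alpha<\kappa$. Then
\[
\frac{N_nT_n}{v_n}\cid\|Z\|^2\quad\text{if and only if}\quad B_n\to0 .
\]
If $\alpha<\kappa/2$, then $B_n\to0$ for every threshold sequence.
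\end{enumerate}
More generally, if $B_n\to B<\infty$ in parts 2 and 3, the convergence holds with $B$ added to the limit. If $B_n\to\infty$, the normalized statistic tends to infinity in probability.
\end{theorem}

\begin{corollary}\label{cor:cons}
Let $\mu=\mu^{(\kappa)}$. If $\alpha>\kappa/2$, then $T_n\cip0$. If $\alpha<\kappa/2$ and $S$ is non-degenerate, then $T_n\cip\infty$.
\end{corollary}

Both results are proved in Appendix \ref{app:1}.

\begin{remark}
Theorem 4.1 of Wan and Davis (2019) consists of the convergence $T_n\cip0$ and the ``if'' statement of part 1, for $1<\beta<2\wedge\alpha$. Part 2 shows that the restriction $\beta<\alpha$ cannot be relaxed to any $\beta>\alpha$ when $\alpha<2$. Indeed, $\mu^{(\alpha)}$ satisfies \eqref{eq:weight} for all such $\beta$, while $v_n\to\infty$. The proof of part 1 also applies to $\log Y$, with $\beta=2$ and any $\alpha$. The bias condition is therefore necessary for the logarithmic statistic as well.
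\end{remark}

\begin{remark}\label{rem:sub}
Theorem \ref{thm:1}, and Theorem \ref{thm:3} below, are proved for $k_n$ iid draws from $P_{r_n}$, where $k_n\to\infty$ and $r_n\to\infty$ need not be related. They thus apply to subsamples of the exceedances, with $N_n=k_n$ equal to the subsample size.
\end{remark}

The next example makes the threshold conditions explicit.

\begin{example}\label{ex}
Let $\bar F(x)=x^{-\alpha}$ for $x\ge1$. Given $R=x$, let $\Theta$ have law $(1-x^{-\alpha\rho})S+x^{-\alpha\rho}S'$, where $\rho>0$, $S$ is non-degenerate and $S'\ne S$. Then $a_n=k_n^{1/\alpha}$, and $v_n^2=\log a_n$ if $\alpha=\kappa$. For $\alpha>\kappa/2$, \eqref{eq:hilb} gives
\[
\Delta_n=(k_n/n)^{2\rho}\,\big\|\E[\psi(Y)(Y^{-\alpha\rho}-\E Y^{-\alpha\rho})]\big\|^2\,\|\chi_{S'}-\chi_S\|^2,
\]
with $Y$ Pareto. Both norms are positive constants, by uniqueness of Fourier transforms. For $\alpha=\kappa/2$, replace $\psi(Y)$ by $\psi(Y\wedge a_n)$. The vector $\E[\psi(Y\wedge a_n)Y^{-\alpha\rho}]$ is bounded, whereas $\|\E\psi(Y\wedge a_n)\|^2\asymp\log a_n$ by \eqref{eq:K}. So in this case $\Delta_n\asymp(k_n/n)^{2\rho}\log k_n$. We obtain the following ranges.
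\[
\begin{array}{l|l}
\text{tail index}&B_n\to0\text{ if and only if}\\\hline
\alpha>\kappa&k_n=o\big(n^{2\rho/(1+2\rho)}\big)\\
\alpha=\kappa&k_n=o\big(n^{2\rho/(1+2\rho)}(\log n)^{1/(2+4\rho)}\big)\\
\kappa/2<\alpha<\kappa&k_n=o\big(n^{2\rho/(2+2\rho-\kappa/\alpha)}\big)\\
\alpha=\kappa/2&k_n=o\big(n(\log n)^{-1/(2\rho)}\big)\\
\alpha<\kappa/2&k_n=o(n)
\end{array}
\]
The empirical angular measure has bias of order $(k_n/n)^\rho$. This is negligible compared with $k_n^{-1/2}$ precisely in the first range. Each of the other four ranges contains thresholds at which the bias dominates.
\end{example}

We turn to a stationary series $\{\mathbf X_t\}$ whose finite-dimensional distributions are regularly varying, with strong mixing coefficients $\{\alpha_h\}$. We assume the following.
\begin{itemize}
\item[\bf(M)] We have $r_{n+1}=O(r_n)$, and there are $l_n\to\infty$ and $\delta\in(0,1)$ such that $l_np_n\to0$, $k_n\alpha_{l_n}\to0$,
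\[
p_n^{-\delta}\sum_{h\ge l_n}\alpha_h^\delta\to0\qquad\text{and}\qquad\lim_{h\to\infty}\limsup_{n\to\infty}\frac1{p_n}\sum_{j=h}^{l_n}\P(R_0>r_n,R_j>r_n)=0 .
\]
\end{itemize}
This condition comes from Wan and Davis (2019), who adapted it from Davis and Mikosch (2009). We have made two changes. We drop their requirement $k_n/n^{2/3}\to\infty$, which is incompatible with the first range in Example \ref{ex} whenever $\rho\le1$. We add $r_{n+1}=O(r_n)$, which holds for any regularly varying sequence and controls covariances at levels above $r_n$.

\begin{theorem}\label{thm:2}
Let $\{\mathbf X_t\}$ be regularly varying with index $\alpha>0$ and satisfy {\bf(M)}.
\begin{enumerate}
\item Part 1 of Theorem \ref{thm:1} holds with $Q$ replaced by a centered Gaussian element $Q'$.
\item Part 3 of Theorem \ref{thm:1}, including the shift by $B$, holds with $Z$ replaced by
\[
Z'=\lim_{\varepsilon\downarrow0}\sum_{(x,\theta)\in\Pi,\ x>\varepsilon}\psi(x)\otimes(\chi(\theta)-\chi_S).
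\]
The limit is in probability, and $\Pi$ is the Poisson cluster process to which $\sum_{t\le n}\delta_{(R_t/b(n),\Theta_t)}$ converges in distribution.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:2}.

\section{Threshold selection}\label{sec:method}

The norming constants and limits above depend on the unknown $\alpha$, $L$ and $S$. They can all be avoided by resampling. Keep the radii of the exceedances fixed, and draw their angles independently from the empirical angular distribution. Let $T_n^*$ be the resulting statistic and put
\[
pv_n=\P^*(T_n^*\ge T_n),
\]
where $\P^*$ is conditional on the data. Wan and Davis resample both coordinates. We keep the radii because the largest ones persist in the limit \eqref{eq:Z}. The resampling law then has a random limit. This way of handling infinite variance is due to LePage and Podg\'orski (1996); see also Cavaliere and Georgiev (2020).

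\begin{theorem}\label{thm:3}
Let the observations be iid and regularly varying with any index $\alpha>0$. Let $S$ be non-degenerate and $\mu=\mu^{(\kappa)}$ with any $\kappa\in(0,2)$.
\begin{enumerate}
\item If $B_n\to0$, then $pv_n\cid U(0,1)$.
\item If $\liminf B_n>0$, then $\limsup\E\,pv_n<1/2$.
\item If $B_n\to\infty$, then $pv_n\cip0$.
\end{enumerate}
\end{theorem}

The algorithm of Wan and Davis averages $p$-values over subsamples and accepts a threshold when the average is near $1/2$. They argued informally that this also accommodates serial dependence. Draw $m_n\to\infty$ subsamples of the exceedances, independently given the data, each of size $q_n\to\infty$ with $q_n=o(k_n)$. Let $\overline{pv}_n$ be the mean of their $p$-values. Let $B_n'$ be $B_n$ computed with $q_n$ in place of $k_n$.

\begin{corollary}\label{cor:mean}
Let $S$ be non-degenerate and $\mu=\mu^{(\kappa)}$. In each of the following cases, $\overline{pv}_n\cip1/2$ if and only if $B_n'\to0$:
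\begin{enumerate}
\item the data are iid, $\alpha>0$, and subsamples are drawn without replacement;
\item the data are as in Theorem \ref{thm:2}, $\alpha>\kappa$, and subsamples are drawn with replacement.
\end{enumerate}
\end{corollary}

The proofs are in Appendix \ref{app:3}.

\section{Discussion}

For iid data, heavy tails do not invalidate the resampled $p$-value, but they reduce its sensitivity. It detects dependence when $\Delta_n$ reaches the order $v_n/k_n$, which exceeds $1/k_n$ as soon as $\alpha\le\kappa$. For $\alpha<\kappa/2$ it detects nothing at any intermediate threshold. For threshold selection one should therefore take $\kappa<\alpha$, or use $\log R$ as Wan and Davis do. Theorem \ref{thm:1} quantifies what is lost otherwise.

Two questions remain open. We have not treated $\alpha=\kappa$ for time series, where our argument would need fourth-order information that {\bf(M)} does not provide. Our results also concern one threshold sequence at a time, so they do not cover the change-point step that is applied to the whole mean $p$-value path.

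\section*{References}
{\small\parindent0pt\parskip2pt
Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

Basrak, B. and Segers, J. (2009). Regularly varying multivariate time series. \emph{Stochastic Process. Appl.} 119, 1055--1080. Numbering as in arXiv:0707.3989.

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.

Cavaliere, G. and Georgiev, I. (2020). Inference under random limit bootstrap measures. \emph{Econometrica} 88, 2547--2574.

Costello, K.P., Tao, T. and Vu, V. (2006). Random symmetric matrices are almost surely nonsingular. \emph{Duke Math. J.} 135, 395--413.

Cs\"org\H{o}, M. and Horv\'ath, L. (1988). On the distributions of $L_p$ norms of weighted uniform empirical and quantile processes. \emph{Ann. Probab.} 16, 142--161.

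Cs\"org\H{o}, M. and Horv\'ath, L. (1993). \emph{Weighted Approximations in Probability and Statistics}. Wiley.

Dabrowski, A.R., Dehling, H., Mikosch, T. and Sharipov, O. (2002). Poisson limits for $U$-statistics. \emph{Stochastic Process. Appl.} 99, 137--157.

Davis, R.A., Matsui, M., Mikosch, T. and Wan, P. (2018). Applications of distance correlation to time series. \emph{Bernoulli} 24, 3087--3116.

Davis, R.A. and Mikosch, T. (2009). The extremogram: a correlogram for extreme events. \emph{Bernoulli} 15, 977--1009.

Dehling, H., Matsui, M., Mikosch, T., Samorodnitsky, G. and Tafakori, L. (2020). Distance covariance for discretized stochastic processes. \emph{Bernoulli} 26, 2758--2789.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 261--277.

Doukhan, P. (1994). \emph{Mixing: Properties and Examples}. Springer.

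Einmahl, J.H.J., Yang, F. and Zhou, C. (2021). Testing the multivariate regular variation model. \emph{J. Bus. Econom. Statist.} 39, 907--919.

Erd\H{o}s, P. (1945). On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51, 898--902.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.

Janson, S. (2021). On distance covariance in metric and Hilbert spaces. \emph{ALEA} 18, 1353--1393.

Kulik, R., Soulier, P. and Wintenberger, O. (2019). The tail empirical process of regularly varying functions of geometrically ergodic Markov chains. \emph{Stochastic Process. Appl.} 129, 4209--4238.

LePage, R. and Podg\'orski, K. (1996). Resampling permutations in regression without second moments. \emph{J. Multivariate Anal.} 57, 119--141.

LePage, R., Woodroofe, M. and Zinn, J. (1981). Convergence to a stable distribution via order statistics. \emph{Ann. Probab.} 9, 624--632.

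Lyons, R. (2013). Distance covariance in metric spaces. \emph{Ann. Probab.} 41, 3284--3305.

Resnick, S.I. (2007). \emph{Heavy-Tail Phenomena}. Springer.

Sejdinovic, D., Sriperumbudur, B., Gretton, A. and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{Ann. Statist.} 41, 2263--2291.

Sz\'ekely, G.J., Rizzo, M.L. and Bakirov, N.K. (2007). Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.} 35, 2769--2794.

Wan, P. and Davis, R.A. (2019). Threshold selection for multivariate heavy-tailed data. \emph{Extremes} 22, 131--166. Numbering as in arXiv:1707.00464.

Yang, T.T. (2026). Testing tail-index homogeneity via exceedance--covariate independence. arXiv:2610.21019.
\par}

\appendix
\section{Proof of Theorem \ref{thm:1}}\label{app:1}

Given $N_n$, the exceedances are iid with law $P_{r_n}$, and $N_n/k_n\cip1$. It therefore suffices to treat a deterministic number $k$ of iid pairs $(Y_j,\Theta_j)$ with law $P_r$, where $k,r\to\infty$ and $a$ is any sequence with $kG(a)\to1$. We often omit the index $n$. A bar denotes an average over $j\le k$.

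For the weight $\mu^{(\kappa)}$, put $\xi_j=\chi(\Theta_j)-\E_r\chi(\Theta)$. These vectors are centered and uniformly bounded, and $\E_r\chi(\Theta)\to\chi_S$. By \eqref{eq:hilb},
\begin{equation}\label{eq:rep}
k^2T_n=\Big\|\sum_{j=1}^k\psi(Y_j)\otimes(\xi_j-\bar\xi)\Big\|^2,\qquad\bar\xi=O_p(k^{-1/2}).
\end{equation}

\subsection{Proof of Theorem \ref{thm:1}(1)}

We use a proposition that will also serve for time series. Let $\cB$ be the Banach space of continuous complex functions on $[1,\infty)\times\bbs$ with $\|f\|_\cB=\sup y^{-\beta/2}|f(y,\theta)|<\infty$. We write $Pf=\int f\,dP$.

\begin{proposition}\label{prop}
Assume \eqref{eq:weight}. Let probability measures $P^{(n)}$ on $[1,\infty)\times\bbs$ converge weakly to a product measure, with $y^\beta$ uniformly integrable. Let $\hat P^{(n)}$ be random probability measures with finite support, let $\rho_n\cip\infty$, and put $\G_n=\rho_n(\hat P^{(n)}-P^{(n)})$. Suppose that
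\begin{enumerate}
\item[(i)] $\E|\G_nf|^2\le c\|f\|_\cB^2$ for all $f\in\cB$;
\item[(ii)] $\G_nf$ has a centered normal limit for each real $f\in\cB$.
\end{enumerate}
Define $C_n$ and $D_n$ from $\hat P^{(n)}$ and $P^{(n)}$. Then $D_n\to0$ in $L^2(\mu)$, and $\rho_n(C_n-D_n)$ has a centered Gaussian limit in $L^2(\mu)$.
\end{proposition}

\begin{proof}
We may restrict $\mu$ to $\{s\ne0,t\ne0\}$, where it is $\sigma$-finite. For $F$ in the Bochner space $L^2(\mu;\cB)$, apply $\G_n$ pointwise in $(s,t)$. By (i),
\begin{equation}\label{eq:boch}
\E\|\G_nF\|^2_{L^2(\mu)}\le c\|F\|^2_{L^2(\mu;\cB)} .
\end{equation}
For simple $F$, the variables $\G_nF$ lie in a fixed finite-dimensional space, so they are tight. Simple functions are dense, and \eqref{eq:boch} extends tightness to every $F$. For $h\in L^2(\mu)$ we have $\operatorname{Re}\ip{\G_nF}{h}=\G_n(\operatorname{Re}\int F\bar h\,d\mu)$. By (ii), $\G_nF$ therefore has a centered Gaussian limit. By \eqref{eq:boch}, $\G_nF_n$ has the same limit whenever $F_n\to F$.

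Let $U_n(s)=e^{isy}-P^{(n)}e^{isy}$ and $V_n(t)=e^{it^T\theta}-P^{(n)}e^{it^T\theta}$. These are continuous $\cB$-valued functions, and
\[
|U_n(s)|\le cy^{\beta/2}(1\wedge|s|^{\beta/2}),\qquad|V_n(t)|\le c(1\wedge|t|).
\]
By \eqref{eq:weight} and dominated convergence, $U_nV_n$ and $U_n\cdot(1\wedge|t|)$ converge in $L^2(\mu;\cB)$, and $D_n=P^{(n)}(U_nV_n)\to0$. Now
\[
\rho_n(C_n-D_n)=\G_n(U_nV_n)-\G_n\big(U_n\cdot(1\wedge|t|)\big)\,w_n,\qquad w_n(t)=\frac{\hat P^{(n)}V_n(t)}{1\wedge|t|}.
\]
The multipliers $w_n$ are uniformly bounded, and $w_n(t)\cip0$ for each $t$ by (i). Hence $\|w_nh\|\cip0$ for each $h\in L^2(\mu)$, and then uniformly for $h$ in a compact set. The factor in front of $w_n$ is tight, so the second term is $o_p(1)$.
\end{proof}

For iid draws from $P^{(n)}=P_r$, take $\rho_n=\sqrt k$. Condition (i) is immediate, and (ii) follows from Lindeberg's theorem and uniform integrability. The limit $Q$ is that of $\G_n(U_nV_n)$, which has the stated covariance. Thus $T_n\cip0$ and
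\[
kT_n=\|Q_n+\sqrt kD_n\|^2,\qquad Q_n\cid Q .
\]
If $k\Delta_n\to\infty$, this diverges. If $k\Delta_n\to B<\infty$, then along a subsequence $\sqrt kD_n$ converges weakly to some $h$ with $\|h\|^2\le B$. Along that subsequence,
\begin{equation}\label{eq:shift}
kT_n\cid\|Q+h\|^2+B-\|h\|^2 .
\end{equation}
The limit has mean $\E\|Q\|^2+B$, so it has the law of $\|Q\|^2$ exactly when $B=0$. Applying this to subsequences proves the equivalence.\qed

\subsection{Proof of Theorem \ref{thm:1}(2)}

Fix $M\ge2$, and put $J=\lceil\log(Ma)\rceil$, $u=e^J$ and $\psi_j=\psi(Y_j)\one_{\{Y_j\le u\}}$. We have $\limsup\P(\max_jY_j>u)\le M^{-\kappa}$. So we may replace $\psi(Y_j)$ by $\psi_j$ in \eqref{eq:rep}, provided the resulting limit does not depend on $M$. Constants may now depend on $M$. Set
\[
\lambda(y)=y^\kappa G(y)=\frac{L(ry)}{L(r)},\qquad\lambda_i=\lambda(e^i),\qquad\Lambda=\sup_{1\le y\le u}\lambda(y),\qquad A_i=(e^i,e^{i+1}].
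\]
The shell $A_i$ contributes variance of order $\lambda_i^2$ to the statistic. The next lemma, proved afterwards, shows that no shell dominates and that distant shells are almost orthogonal.

\begin{lemma}\label{lem:crit}
For $\alpha=\kappa$, the following hold.
\begin{enumerate}
\item[(a)] $1\le\Lambda=o(v)$ and $\sum_{0\le i<J}\lambda_i^2\sim v^2$.
\item[(b)] $\|\psi_1\|^2\le ck\Lambda$, $\E\|\psi_1\|\le c$, $\E\|\psi_1\|^2\le c\Lambda\log k$ and $\E\|\psi_1\|^4\le ck\Lambda^2$.
\item[(c)] $\E\ip{\psi_1}{h}^2\le c\Lambda\|h\|^2$ for all $h\in H_1$.
\item[(d)] $\E\ip{\psi_1}{\psi_2}^2\sim I_\kappa v^2$ and $\E[\ip{\psi_1}{\psi_2}^2\ip{\xi_1}{\xi_2}^2]\sim I_\kappa V_Sv^2$.
\item[(e)] $\E\|\psi_1\|^2=2\E_r(Y\wedge a)^\kappa+O(\Lambda)$ and $\E[\|\psi_1\|^2\|\xi_1\|^2]=\tau+O(\Lambda+\sqrt{\Lambda k\Delta})$.
\end{enumerate}
\end{lemma}

We also use Proposition 3.2 of de Jong (1987). Let $W_{ij}=W_{ji}$ be a function of the $i$th and $j$th of $k$ independent variables, with conditional mean zero given either one. Let $s^2$ be the variance of $\sum_{i<j}W_{ij}$. Then $s^{-1}\sum_{i<j}W_{ij}\cid\mathcal N(0,1)$, provided that the sums over distinct indices
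\begin{equation}\label{eq:dejong}
\sum\E W_{ij}^4,\qquad\sum\E W_{ij}^2W_{il}^2,\qquad\sum\E W_{ij}W_{jl}W_{lm}W_{mi}
\end{equation}
are all $o(s^4)$.

Let $\zeta_j=\psi_j\otimes\xi_j-\E[\psi_1\otimes\xi_1]$. The truncated version of $kT_n$ is $\|Z_n+d_n-e_n\|^2$, where
\[
Z_n=k^{-1/2}\sum_j\zeta_j,\qquad d_n=\sqrt k\,\E[\psi_1\otimes\xi_1],\qquad e_n=\bar\psi\otimes\sqrt k\,\bar\xi .
\]
Let $\Sigma$ be the covariance operator of $\zeta_1$. Write $h\in H$ as $\sum_lh_l\otimes g_l$, with $(g_l)$ an orthonormal basis of $H_2$. Then $\ip{\psi_1\otimes\xi_1}{h}^2\le c\sum_l\ip{\psi_1}{h_l}^2$. Since $\E[\psi_1\otimes\xi_1]$ is bounded, (c) and (d) give
\[
\|\Sigma\|_{\rm op}\le c\Lambda,\qquad\|\Sigma\|_{\rm HS}^2\sim I_\kappa V_Sv^2 .
\]

\emph{The main term.} Write $\|Z_n\|^2=k^{-1}\sum_j\|\zeta_j\|^2+\sum_{i<j}W_{ij}$, with $W_{ij}=2\ip{\zeta_i}{\zeta_j}/k$. By (b) and (e), the first sum is $\tau+O_p(\Lambda+\sqrt{\Lambda k\Delta})$. The second has variance $2(1-1/k)\|\Sigma\|^2_{\rm HS}$. From $\E[\ip{\zeta_1}{\zeta_2}^2\mid\zeta_1]\le c\Lambda\|\zeta_1\|^2$ and (b),
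\begin{align*}
\E\ip{\zeta_1}{\zeta_2}^4&\le ck\Lambda\,\E[\|\zeta_1\|^2\ip{\zeta_1}{\zeta_2}^2]\le ck^2\Lambda^4,\\
\E[\ip{\zeta_1}{\zeta_2}^2\ip{\zeta_1}{\zeta_3}^2]&\le c\Lambda^2\E\|\zeta_1\|^4\le ck\Lambda^4,\\
\E[\ip{\zeta_1}{\zeta_2}\ip{\zeta_2}{\zeta_3}\ip{\zeta_3}{\zeta_4}\ip{\zeta_4}{\zeta_1}]&=\operatorname{tr}\Sigma^4\le c\Lambda^2v^2 .
\end{align*}
The sums in \eqref{eq:dejong} are therefore $O(\Lambda^4+\Lambda^2v^2)=o(v^4)$. Hence $v^{-1}\sum_{i<j}W_{ij}\cid\mathcal N(0,2I_\kappa V_S)$.

\emph{The other terms.} By \eqref{eq:hilb} and \eqref{eq:kar},
\[
\big|\|d_n\|-\sqrt{k\Delta}\big|\le c\sqrt k\,u^{\kappa/2}G(u)=c\sqrt{kG(u)\lambda(u)}\le c\sqrt\Lambda .
\]
Also $\E\ip{Z_n}{d_n}^2\le c\Lambda\|d_n\|^2$ and $\|e_n\|=O_p(1)$. To bound $\ip{Z_n}{e_n}$, write $\bar\psi=\E\psi_1+(\bar\psi-\E\psi_1)$. By (b) and the Cauchy--Schwarz inequality, the second piece contributes $O_p(\Lambda k^{-1/2}\log k)$. The first piece contributes the inner product of $\sqrt k\,\bar\xi$ with the centered version of $k^{-1/2}\sum_j\ip{\psi_j}{\E\psi_1}\xi_j$. This is $O_p(\sqrt\Lambda)$ by (c).

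Collecting the terms,
\[
\|Z_n+d_n-e_n\|^2=\tau+\sum_{i<j}W_{ij}+k\Delta+O_p\big(\Lambda+\sqrt{\Lambda k\Delta}\big).
\]
After division by $v$, the error is $o_p(1+\sqrt{B_n})$. This proves the assertions for $B_n\to B\in[0,\infty]$. The equivalence follows by passing to subsequences.\qed

\begin{proof}[Proof of Lemma \ref{lem:crit}]
(a) By the uniform convergence theorem for $L$, we have $\lambda(y')/\lambda(y)\to1$ uniformly over $y,y'\ge1$ with $|\log(y'/y)|$ bounded. Fix $z>0$. For large $n$, each $y\in[1,u]$ lies within bounded logarithmic distance of a subinterval of $[1,a]$ of logarithmic length $z$. Thus $v^2\ge z\Lambda^2/2$ eventually, and $\Lambda=o(v)$. Clearly $\Lambda\ge\lambda(1)=1$. Finally, $\sum_{i<J}\lambda_i^2\sim\int_1^u\lambda(y)^2dy/y=v^2+O(\Lambda^2)$.

(b) We have $u^\kappa=\lambda(u)/G(u)\le ck\Lambda$ and $\E\|\psi_1\|^2\le c\sum_{i<J}\lambda_i$. The first and fourth moments are bounded by \eqref{eq:kar}.

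(c) Let $g=\ip{\psi_1}{h}$ and $z_i=e^{i\kappa/2}\E[|g|;Y_1\in A_i]$. Then $z_i^2\le\lambda_i\E[g^2;Y_1\in A_i]$. By \eqref{eq:K},
\[
\|\E[g\psi_1]\|^2\le c\sum_{i,j<J}e^{-\eta|i-j|}z_iz_j\le c\sum_{i<J}z_i^2\le c\Lambda\,\E g^2 .
\]
The claim follows because $\E g^2=\ip{\E[g\psi_1]}{h}$.

(d) Fix an integer $l$. Apply \eqref{eq:mrv} at the level $re^i\ge r$, and use the homogeneity of $K$. Uniformly over $i$ with $i,i+l\ge0$, this gives
\[
\E\big[K(Y_1,Y_2)^2\ip{\xi_1}{\xi_2}^2;\,Y_1\in A_i,\,Y_2\in A_{i+l}\big]=\lambda_i^2\Big(V_S\int_{A_0}\int_{A_l}K^2\,d\nu_\kappa\,d\nu_\kappa+o(1)\Big).
\]
By \eqref{eq:K}, the left side is at most $c\lambda_i\lambda_{i+l}e^{-2\eta|l|}$. Its sum over $0\le i,i+l<J$ is thus at most $cv^2e^{-2\eta|l|}$. Now sum over $i$ using (a), and over $l$ by dominated convergence. By homogeneity, $\int_{A_0}\int_0^\infty K^2\,d\nu_\kappa\,d\nu_\kappa=I_\kappa$. This proves the second claim. The first follows by omitting the angular factor.

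(e) We write the two functions involved as inner products, so that their covariance is controlled by $\Delta$. A real, smooth, compactly supported function $w$ with $w(0)=0$ has the form $\ip{\psi(\cdot)}{h}$ with $h\in H_1$. Indeed, by Fourier inversion one may take for $h$ a Schwartz function divided by the density of $\mu_1$. The same holds on $\R^d$ with $\chi$ and $H_2$.

On $\bbs$, the function $\|\chi(\theta)\|^2=2|\theta|^\kappa$ agrees with such a function. Hence $\|\xi_1\|^2=\ip{\chi(\Theta_1)}{h'}+\text{const}$, with $\|h'\|\le c$.

Next choose a smooth $w\ge0$, supported in $[1,2]$, with $\int w(z)z^{-\kappa-1}dz=1$. Set
\[
g(x)=\int_0^aw(x/y)\,y^{\kappa-1}dy=x^\kappa\int_{x/a}^\infty w(z)z^{-\kappa-1}dz .
\]
If $w=\ip{\psi(\cdot)}{h}$, then $w(\cdot/y)=\ip{\psi(\cdot)}{h_y}$, where $h_y(s)=y^{-\kappa}h(ys)$ has norm $y^{-\kappa/2}\|h\|$. So $g=\ip{\psi(\cdot)}{h''}$ with $\|h''\|\le ca^{\kappa/2}\le c\sqrt{k\Lambda}$. By \eqref{eq:hilb},
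\[
\big|\cov(g(Y_1),\|\xi_1\|^2)\big|=\big|\ip{\E[\psi(Y_1)\otimes\xi_1]}{h''\otimes h'}\big|\le c\sqrt{\Lambda k\Delta}.
\]
The functions $g(y)$, $(y\wedge a)^\kappa$ and $y^\kappa\one_{\{y\le u\}}$ agree on $[1,a]$ and are bounded by $u^\kappa$. They therefore differ in $L^1(P_r)$ by at most $u^\kappa G(a)\le c\Lambda$. Since $\E\|\xi_1\|^2=\E_r|\Theta-\Theta'|^\kappa$, both claims follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}(3)}\label{app:heavy}

Put $x_j=Y_j/a$. By \eqref{eq:rep} and scaling, $kT_n/v=\|Z_n+d_n\|^2$, where now
\[
d_n=k\,\E[\psi(x_1\wedge1)\otimes\xi_1],\qquad Z_n=\sum_j\psi(x_j)\otimes(\xi_j-\bar\xi)-d_n .
\]
By \eqref{eq:mrv}, $k\,\P((x_1,\Theta_1)\in\cdot\,)\ciw\nu_\alpha\times S$ on each set $(\varepsilon,\infty)\times\bbs$. Since $\int(\chi-\chi_S)\,dS=0$, this and \eqref{eq:kar} give
\begin{equation}\label{eq:two}
k\,\E[\psi(x_1\wedge1)\otimes\xi_1;\,x_1>\varepsilon]\to0,\qquad\limsup_nk\,\E[x_1^q;\,x_1\le\varepsilon]\le c\varepsilon^{q-\alpha}\quad(q>\alpha).
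\end{equation}

\emph{The size of $d_n$.} If $\alpha\le\kappa/2$, then $\|d_n\|^2=B_n$ by definition. If $\alpha>\kappa/2$, then $\|d_n\|=\sqrt{B_n}+o(1)$, because $k\,\E[(\psi(x_1)-\psi(1))\otimes\xi_1;x_1>1]\to0$ by weak convergence and uniform integrability. If $\alpha<\kappa/2$, then \eqref{eq:two} with $q=\kappa/2$ shows that $d_n\to0$. This proves the last claim of part 3.

\emph{Convergence of $Z_n$.} The point process $\sum_j\delta_{(x_j,\Theta_j)}$ converges on each $(\varepsilon,\infty)\times\bbs$ to the Poisson process with points $(\Gamma_i^{-1/\alpha},\vartheta_i)$ (Resnick, 2007, Chapter 6). By continuous mapping,
\[
Z_{n,\varepsilon}:=\sum_{x_j>\varepsilon}\psi(x_j)\otimes\xi_j\cid Z_\varepsilon,
\]
where $Z_\varepsilon$ is the part of \eqref{eq:Z} with $\Gamma_i^{-1/\alpha}>\varepsilon$. Also $Z_\varepsilon\to Z$ as $\varepsilon\downarrow0$. The centered sum over $x_j\le\varepsilon$ has second moment at most $ck\,\E[x_1^\kappa;x_1\le\varepsilon]$. By \eqref{eq:two}, this vanishes as $n\to\infty$ and then $\varepsilon\downarrow0$. Finally, for each $\varepsilon$,
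\[
k^{-1/2}\sum_j\|\psi(x_j)\|\le\Big(2\sum_{x_j\le\varepsilon}x_j^\kappa\Big)^{1/2}+O_p(k^{-1/2}),
\]
and hence
\begin{equation}\label{eq:sumpsi}
k^{-1/2}\sum_j\|\psi(x_j)\|\cip0 .
\end{equation}
So the term involving $\bar\xi$ is negligible. Together with the first half of \eqref{eq:two}, these facts give $Z_n\cid Z$ in $H$.

\emph{The cross term.} On the dense subspace of bounded $h\in H_1$ with compact support in $\R\setminus\{0\}$, consider the functional $h\mapsto\int is\,\overline{h(s)}\,\mu_1(ds)$. It is unbounded, since $\int s^2\mu_1(ds)=\infty$. Its kernel is therefore dense in $H_1$. For $h$ in this kernel,
\[
|\ip{\psi(x)}{h}|=\Big|\int(e^{isx}-1-isx)\,\overline{h(s)}\,\mu_1(ds)\Big|\le c_hx^2 .
\]
By \eqref{eq:two} with $q=2$, we get $\ip{d_n}{h\otimes g}\to0$ for all such $h$ and all $g\in H_2$. Thus $d_n/(1+\|d_n\|)\to0$ weakly in $H$. As $(Z_n)$ is tight, $\ip{Z_n}{d_n}=o_p(1+\|d_n\|)$. Consequently
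\begin{equation}\label{eq:heavy}
kT_n/v=\|Z_n\|^2+B_n+o_p(1+\sqrt{B_n}),
\end{equation}
which gives all the remaining assertions.\qed

\subsection{Proof of Corollary \ref{cor:cons}}

Let $\alpha>\kappa/2$ and fix $y>1$. By Chebyshev's inequality and \eqref{eq:mrv}, $k^{-1}\sum_{Y_j\le y}\psi(Y_j)\otimes(\xi_j-\bar\xi)\cip0$. The remaining terms have expected norm at most $c\,\E_r[Y^{\kappa/2};Y>y]$, which is uniformly small for large $y$. So $T_n\cip0$ by \eqref{eq:rep}.

If $\alpha<\kappa/2$, then $v/k=k^{\kappa/\alpha-2+o(1)}\to\infty$ and $kT_n/v\cid\|Z\|^2$. The limit is a.s.\ positive by the next lemma.\qed

\begin{lemma}\label{lem:atom}
If $S$ is non-degenerate, the conditional law of $\|Z\|^2$ given $\Gamma$ has a.s.\ no atoms.
\end{lemma}

\begin{proof}
Fix $\Gamma$ and write $x_i=\Gamma_i^{-1/\alpha}$. We use the decoupling argument of Costello, Tao and Vu (2006). Split $Z=Z_o+Z_e$ according to odd and even indices. Let $Z_o',Z_e'$ be formed from an independent copy $(\vartheta_i')$. By two applications of the Cauchy--Schwarz inequality, $\P(\|Z\|^2=z)^4$ is at most the probability that all four sums of an odd and an even part have squared norm $z$. On that event, $\ip{Z_o-Z_o'}{Z_e-Z_e'}=0$.

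The vectors $\delta_i=\chi(\vartheta_i)-\chi(\vartheta_i')$ are iid and symmetric. With independent random signs $\epsilon_i$, this inner product therefore has the law of
\[
\sum_{i\text{ odd}}\epsilon_i\gamma_i,\qquad\text{where }\gamma_i=\sum_{j\text{ even}}\epsilon_jK(x_i,x_j)\ip{\delta_i}{\delta_j}.
\]
A convergent random sign series with infinitely many nonzero coefficients has no atoms (Erd\H{o}s, 1945). Almost surely, infinitely many odd $i$ have $\delta_i\ne0$. Each such $\delta_i$ lies a.s.\ in the support of its own law, so $\ip{\delta_i}{\delta_j}>0$ for infinitely many even $j$. Since $K>0$, the corresponding $\gamma_i$ are a.s.\ nonzero. Hence the outer series is a.s.\ nonzero.
\end{proof}

\section{Proof of Theorem \ref{thm:2}}\label{app:2}

Let $\gamma_j(x)$ be the supremum of $|\cov(f(\mathbf X_0),f(\mathbf X_j))|$ over all $f$ with $|f|\le\one_{\{\|\cdot\|>x\}}$. We first show that
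\begin{equation}\label{eq:cov}
\lim_{h\to\infty}\limsup_{x\to\infty}\frac1{\bar F(x)}\sum_{j\ge h}\gamma_j(x)=0 .
\end{equation}
Along $x=r_n$ we argue as Wan and Davis do. For $j\le l_n$, use $\gamma_j(r_n)\le\P(R_0>r_n,R_j>r_n)+p_n^2$. For $j>l_n$, use the mixing inequality $\gamma_j(r_n)\le c\alpha_j^\delta p_n^{1-\delta}$ (Doukhan, 1994, Section 1.2.2). Then apply {\bf(M)}. For general $x$, take the largest $n$ with $r_n\le x$. We have $\gamma_j(x)\le\gamma_j(r_n)$, and $p_n\le c\bar F(x)$ because $x<r_{n+1}\le cr_n$. This proves \eqref{eq:cov}.

Since also $\gamma_j(x)\le\bar F(x)$, for all large $x$ and every finite index set $I$,
\begin{equation}\label{eq:var}
\var\Big(\sum_{t\in I}f(\mathbf X_t)\Big)\le c|I|\bar F(x)\qquad\text{whenever }|f|\le\one_{\{\|\cdot\|>x\}} .
\end{equation}
In particular, $N_n/k_n\cip1$.

\begin{proof}[Proof of Theorem \ref{thm:2}(1)]
For $f\in\cB$, put $f_t=f(R_t/r_n,\Theta_t)\one_{\{R_t>r_n\}}$ and $S_nf=k^{-1/2}\sum_{t\le n}(f_t-\E f_t)$. Suppose that $f$ vanishes for $y<z$, where $z\ge1$. Apply \eqref{eq:var} on the shells $(z2^j,z2^{j+1}]$ and use \eqref{eq:pot}. This gives
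\begin{equation}\label{eq:dyad}
(\E|S_nf|^2)^{1/2}\le c\|f\|_\cB\sum_{j\ge0}(z2^j)^{\beta/2}G(z2^j)^{1/2}\le c\|f\|_\cB\,z^{-(\alpha-\beta)/4}.
\end{equation}
In Proposition \ref{prop} take $\rho_n=N_n/\sqrt k$, so that $\G_nf=S_n(f-P_{r_n}f)$. Then (i) is \eqref{eq:dyad} with $z=1$. The constants $P_{r_n}f$ converge, and \eqref{eq:dyad} allows us to truncate $f$. For (ii) it thus suffices to show that $S_nf$ has a centered normal limit for bounded, continuous, real $f$.

We use a standard blocking argument; compare Davis and Mikosch (2009) and Kulik, Soulier and Wintenberger (2019). Take blocks of length $m=\lfloor\varepsilon_n/p_n\rfloor$. By {\bf(M)}, we can let $\varepsilon_n\to0$ so slowly that $l_n/m\to0$ and $(n/m)\alpha_{l_n}\to0$. Delete the last $l_n$ indices of each block, and the incomplete final block. This removes $o(n)$ indices, which is negligible by \eqref{eq:var}. Replacing the shortened blocks by independent copies changes the characteristic function by at most $c(n/m)\alpha_{l_n}\to0$.

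By regular variation of the series, $p_n^{-1}\cov(f_0,f_j)$ converges for each $j$. By \eqref{eq:cov}, the variance of a block sum, divided by $mp_n$, converges to the sum of these limits over $j\in\mathbb Z$.

It remains to check Lindeberg's condition. A centered block sum is bounded by $c(\ell+1)$, where $\ell$ is the number of exceedances in the block. By \eqref{eq:var}, $\E\ell^2\le cmp_n$. Split $\ell^2$ into pairs at lag less than $h$ and pairs at lag at least $h$. Then
\[
\frac{\E[\ell^2;\ell>z]}{mp_n}\le\frac{2h\,\E\ell^2}{z\,mp_n}+\frac2{p_n}\sum_{j=h}^m\big(\gamma_j(r_n)+p_n^2\big).
\]
For $z$ a fixed multiple of $\sqrt k$, this vanishes as $n\to\infty$ and then $h\to\infty$. So Proposition \ref{prop} applies, and the argument around \eqref{eq:shift} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}(2)]
Section \ref{app:heavy} used independence in three places: for the point process limit, for the centered sum over small $x_j$, and for $\bar\xi=O_p(k^{-1/2})$. The last follows from \eqref{eq:var}, applied for each $t$ and integrated against $\mu_2$.

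For the point process, we use Theorem 2.8 of Basrak and Segers (2009). It gives a Poisson cluster limit on each set $\{\|\mathbf x\|>\varepsilon\}$ under two conditions on block lengths $m\to\infty$ with $m=o(n)$. The first is a mixing condition, which strong mixing implies for a suitable $m$. The second is that, for every $\varepsilon>0$,
\[
\lim_{h\to\infty}\limsup_{n\to\infty}\P\Big(\max_{h\le|t|\le m}R_t>\varepsilon b(n)\,\Big|\,R_0>\varepsilon b(n)\Big)=0 .
\]
With $x=\varepsilon b(n)$, this probability is at most $2\sum_{j\ge h}\gamma_j(x)/\bar F(x)+2m\bar F(x)$. By \eqref{eq:cov}, the second condition holds for every $m=o(n)$. The limits are consistent in $\varepsilon$ and define $\Pi$. Its mean measure is at most $\nu_\alpha\times S$, so a.s.\ it has no point with $x=\varepsilon$.

For the small values, let $z\le1$ and consider the exceedances with $x_j=R_j/b(n)\in(z/2,z]$. At a point $(s,t)$, the summand $\psi(x_j)\otimes\xi_j$ is bounded by $c(1\wedge z|s|)(1\wedge|t|)$. It vanishes unless $R_j>x:=\max(r_n,b(n)z/2)$, and $n\bar F(x)\le cz^{-(\alpha+\kappa)/2}$ by \eqref{eq:pot}. Integrating \eqref{eq:var} against $\mu^{(\kappa)}$, we find that the centered sum over this shell, or over any subinterval of it, has second moment at most $cz^{(\kappa-\alpha)/2}$.

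Now add the $L^2$-norms over $z=\varepsilon2^{-i}$, $i\ge0$. For all $0\le\varepsilon'<\varepsilon\le1$, the centered sum over $\varepsilon'<x_j\le\varepsilon$ has second moment at most $c\varepsilon^{(\kappa-\alpha)/2}$. The case $\varepsilon'=0$ is the required bound. The case $\varepsilon'>0$, with \eqref{eq:two} and Fatou's lemma, shows that the sums defining $Z'$ are Cauchy in probability. The proof of \eqref{eq:heavy} now goes through, since $N_n/k_n\cip1$.
\end{proof}

\section{Proof of Theorem \ref{thm:3}}\label{app:3}

We keep the conventions of Appendix \ref{app:1}. Passing to subsequences, we may assume $B_n\to B\in[0,\infty]$. Let $\hat S$ be the empirical angular law, which converges weakly to $S$ in probability. Put $\xi_j^*=\chi(\Theta_j^*)-\int\chi\,d\hat S$ and $\tilde\psi_j=\psi(Y_j)-\bar\psi$. Under $\P^*$, the $\xi_j^*$ are iid, centered and bounded, and
\[
kT_n^*=\Big\|k^{-1/2}\sum_j\tilde\psi_j\otimes\xi_j^*\Big\|^2 .
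\]
In each regime we show that the normalized resampling law converges. This settles $B=\infty$, since the normalized statistic then diverges. For $B<\infty$ we identify the limit of $pv_n$.

\medskip\emph{The case $\alpha>\kappa$.} The empirical law of the $Y_j$ converges in probability to the Pareto law, together with its moment of order $\kappa$. Consider any deterministic samples with this convergence and with $\hat S\ciw S$. The covariance operator of $k^{-1/2}\sum_j\tilde\psi_j\otimes\xi_j^*$ is the tensor product of the two empirical covariance operators. It converges weakly to the covariance operator of $Q$, and its trace converges too. This gives tightness in $H$. Lindeberg's condition follows from uniform integrability of $y^\kappa$. So the resampling law of $kT_n^*$ converges in probability to the law of $\|Q\|^2$.

Since $Q\not\equiv0$, the function $\Psi(z)=\P(\|Q\|^2>z)$ is continuous and strictly decreasing on $[0,\infty)$. By \eqref{eq:shift}, along a further subsequence,
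\[
pv_n\cid\Psi(\|Q+h\|^2+B-\|h\|^2).
\]
For $B=0$ the limit is uniform. For $B>0$, the argument of $\Psi$ is stochastically at least $\|Q\|^2$ by the inequality of Anderson (1955), and it has a larger mean. Hence the limit has mean less than $1/2$.

\medskip\emph{The case $\alpha=\kappa$.} As before, we may replace $\psi(Y_j)$ by the truncated $\psi_j$. Let $\hat\Sigma=k^{-1}\sum_j\tilde\psi_j\otimes\tilde\psi_j$. By Lemma \ref{lem:crit}(b), $\|\hat\Sigma-\E[\psi_1\otimes\psi_1]\|_{\rm HS}=O_p(\Lambda)$ and $\operatorname{tr}\hat\Sigma=\E\|\psi_1\|^2+O_p(\Lambda)$. Parts (c), (d) and (e) then give
\[
\|\hat\Sigma\|_{\rm op}=O_p(\Lambda),\qquad\|\hat\Sigma\|_{\rm HS}^2/v^2\cip I_\kappa,\qquad\operatorname{tr}\hat\Sigma=2\E_r(Y\wedge a)^\kappa+O_p(\Lambda).
\]
We have $kT_n^*=\sum_{i,j}g_{ij}\ip{\xi_i^*}{\xi_j^*}$, where the matrix $g_{ij}=\ip{\tilde\psi_i}{\tilde\psi_j}/k$ has the same nonzero eigenvalues as $\hat\Sigma$. By (b), $\sum_ig_{ii}^2=O_p(\Lambda^2)$ and $\operatorname{tr}\hat\Sigma=O_p(\Lambda\log k)$. Also $\E^*\|\xi_1^*\|^2=\E\|\xi_1\|^2+O_p(k^{-1/2})$. So the diagonal part of $kT_n^*$ has conditional mean $\tau+O_p(\Lambda)$ and conditional variance $O_p(\Lambda^2)$.

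Let $g^0$ be the matrix with its diagonal set to zero. Then $\|g^0\|_{\rm op}=O_p(\Lambda)$ and $\|g^0\|_{\rm HS}^2/v^2\cip I_\kappa$. The off-diagonal part has conditional variance $(2I_\kappa V_S+o_p(1))v^2$. Each sum in \eqref{eq:dejong} is bounded in absolute value by
\[
c\operatorname{tr}\big[(g^0)^4\big]+c\sum_i\Big(\sum_{j\ne i}g_{ij}^2\Big)^2\le c\|g^0\|_{\rm op}^2\|g^0\|_{\rm HS}^2=o_p(v^4).
\]
Hence the resampling law of $(kT_n^*-\tau)/v$ converges in probability to $\mathcal N(0,2I_\kappa V_S)$. With $\zeta$ standard normal and $\Phi$ its distribution function,
\[
pv_n\cid1-\Phi\big(\zeta+B/\sqrt{2I_\kappa V_S}\big).
\]
The limit is uniform for $B=0$ and has mean less than $1/2$ for $B>0$.

\medskip\emph{The case $\alpha<\kappa$.} Here $kT_n^*/v=\|Z_n^*\|^2$, with $Z_n^*=\sum_j\psi(x_j)\otimes(\xi_j^*-\bar\xi^*)$. Put $Z_{n,\varepsilon}^*=\sum_{x_j>\varepsilon}\psi(x_j)\otimes\xi_j^*$. Then
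\[
\E^*\|Z_n^*-Z_{n,\varepsilon}^*\|^2\le c\sum_{x_j\le\varepsilon}x_j^\kappa+\frac ck\Big\|\sum_j\psi(x_j)\Big\|^2 .
\]
By \eqref{eq:two} and \eqref{eq:sumpsi}, this vanishes in probability as $n\to\infty$ and then $\varepsilon\downarrow0$.

Write $\mathcal L^*$ for a law under $\P^*$. The pair $(Z_{n,\varepsilon},\mathcal L^*(Z^*_{n,\varepsilon}))$ is a continuous function of the points above $\varepsilon$, of $\E_r\chi(\Theta)$ and of $\hat S$. It therefore converges in distribution to $(Z_\varepsilon,\mathcal L(Z_\varepsilon\mid\Gamma))$. Letting $\varepsilon\downarrow0$ and using \eqref{eq:heavy}, we obtain
\[
\big(kT_n/v,\ \mathcal L^*(kT_n^*/v)\big)\cid\big(W+B,\ \mathcal L(W\mid\Gamma)\big),\qquad W=\|Z\|^2 .
\]
The map $(z,P)\mapsto P[z,\infty)$ is continuous when $P$ has no atoms, which is the case by Lemma \ref{lem:atom}. Thus
\[
pv_n\cid\P(W'\ge W+B\mid\Gamma,W),
\]
where $W$ and $W'$ are iid given $\Gamma$. For $B=0$ the limit is uniform. For $B>0$ its mean is $\frac12\P(|W'-W|\ge B)<\frac12$.\qed

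\begin{proof}[Proof of Corollary \ref{cor:mean}]
Let $\pi_n$ be the conditional mean of one subsample $p$-value given the data. Then $\E(\overline{pv}_n-\pi_n)^2\le1/m_n\to0$.

In case 1, given $N_n\ge q_n$, the variable $\pi_n$ is a $U$-statistic of order $q_n$ with a kernel in $[0,1]$. Its variance is at most $q_n/N_n$ (Hoeffding, 1948). Its mean is the expected $p$-value of $q_n$ iid draws from $P_{r_n}$. Now apply Theorem \ref{thm:3} and Remark \ref{rem:sub}.

In case 2, fix $\beta\in(\kappa,2\wedge\alpha)$. Given the data, a subsample is iid from the empirical law $\hat P^{(n)}$ of the exceedances, whose distance covariance is $T_n$. By Theorem \ref{thm:2},
\[
\big|\sqrt{q_nT_n}-\sqrt{B_n'}\big|\le\sqrt{q_n}\,\|C_n-D_n\|=O_p\big(\sqrt{q_n/k_n}\big)\cip0 .
\]
By \eqref{eq:var}, $\hat P^{(n)}\ciw\nu_\alpha\times S$ on $[1,\infty)\times\bbs$ in probability. Its radial moment of order $\beta$ converges as well, by \eqref{eq:kar} and Markov's inequality. Every subsequence has a further subsequence along which these convergences hold a.s. Along it, $\hat P^{(n)}$ qualifies as the sequence $P^{(n)}$ in Proposition \ref{prop}. The proof for $\alpha>\kappa$ above uses no other property of the sampling law. Hence $\pi_n\to1/2$ a.s.\ if $B_n'\to0$, and $\limsup\pi_n<1/2$ a.s.\ if $\liminf B_n'>0$ along the subsequence.
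\end{proof}

\end{document}
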